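\documentclass[11pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[left=2.5cm,right=2.5cm,top=3.5cm,bottom=3cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\e{\varepsilon}
\def\nn{|\!|\!|}
\def\cS{\mathcal S}
\def\one{\mathbf 1}

\begin{document}

\title[An optimal inequality for forward-backward iterations]{An optimal Kobayashi inequality for forward-backward iterations in arbitrary Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study forward-backward discretizations of evolution equations governed by a sum of two accretive operators. Contreras and Peypouquet bounded the distance between two such discretizations when the dual space is 2-uniformly convex, the forward operator is cocoercive and the steps are small. They left general Banach spaces as an open question. First, we prove an inequality that needs none of these three hypotheses. When they do hold, it improves theirs and is the best possible for every choice of step sizes, initial distances and error norms. A three-dimensional example shows that the original inequality is false in general spaces. Second, we deduce an error estimate on bounded time intervals, with a sharp constant. Third, we show that the iterations and the evolution equation have the same convergence properties in the long run. This holds in every Banach space for Lipschitz or uniformly continuous forward operators, and in uniformly smooth spaces for set-valued ones, under explicit conditions on the steps.
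\end{abstract}

\maketitle

\section{Introduction}

Time discretization plays two roles in the theory of nonlinear semigroups: it constructs the solutions of $-\dot u(t)\in Au(t)$, and it produces algorithms to find the zeros of $A$. Crandall and Liggett \cite{CL} proved that the implicit Euler scheme converges for every m-accretive operator on a Banach space. The work of Rasmussen \cite{Ras} and Kobayashi \cite{Kob} reduced this fact to a single estimate for the distance between two sequences of resolvent iterates with different step sizes. Vigeral \cite{Vig} obtained the same estimate for the explicit scheme when $I-A$ is nonexpansive. More recently, Beurich \cite{Beu} extended the implicit one to equations with a forcing term.

Such estimates also carry information on unbounded time intervals. Passty \cite{Pas}, Miyadera and Kobayasi \cite{MK}, and Sugimoto and Koizumi \cite{SK} showed that convergence passes from the semigroup to the resolvent iterations with square-summable steps, and back. The underlying notion of almost-orbit is studied in \cite{AP}, and the subject is surveyed in \cite{PS}.

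For an operator of the form $A+B$, the {\it forward-backward} method takes an explicit step for $B$ followed by an implicit one for $A$. Contreras and Peypouquet \cite{CP} brought this method into the theory. They assume that the dual of the space $X$ is 2-uniformly convex, that $B$ is cocoercive, and that the steps lie below a threshold. Their main theorem, in notation recalled below, states that two forward-backward sequences satisfy
\begin{equation}\label{E:CP}
\|x_k-\hat x_l\|\le\|x_0-u\|+\|\hat x_0-u\|+\nn(A+B)u\nn\sqrt{(\sigma_k-\hat\sigma_l)^2+\tau_k+\hat\tau_l}+e_k+\hat e_l .
\end{equation}
Their approximation results in finite and infinite horizon follow from it. As they point out, the hypotheses serve to make $I-\lambda B$ nonexpansive. They ask whether the results extend to general Banach spaces.

Our aim is to answer this question and to find the optimal form of \eqref{E:CP}. Read literally, the question has a negative answer: on a three-dimensional space, \eqref{E:CP} fails for a linear cocoercive operator, however small the steps. We prove instead an inequality that is valid in every space and for all steps. It contains a factor that measures the expansion of the forward steps. This factor is controlled by the sum of the cubes of the steps if $B$ is cocoercive, and by the sum of their squares if $B$ is only accretive and Lipschitz. Since the expansion needs to be measured only above a given scale, non-Lipschitz and set-valued operators are covered too.

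Under the hypotheses of \cite{CP} the factor equals $1$, and our inequality is \eqref{E:CP} with the square root replaced by a smaller number. We prove that this bound is the exact worst case, for every pair of step size sequences. The smaller coefficient also has a qualitative use. It is insensitive to any initial steps that the two sequences share, and this is what allows us to treat non-Lipschitz operators in infinite horizon.

Section \ref{S:setting} contains the definitions and the statements of the inequality and of its optimality. Sections \ref{S:finite} and \ref{S:infinite} draw the consequences in finite and infinite horizon. The inequality is proved in Section \ref{S:proof}, and the lower bounds in Section \ref{S:optimal}.

\section{Forward-backward iterations defined by accretive operators}\label{S:setting}

Throughout, $X$ is a real Banach space. Its duality mapping and its modulus of smoothness are
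$$j(x)=\{x^*\in X^*:\langle x^*,x\rangle=\|x\|^2=\|x^*\|^2\},\qquad \rho_X(t)=\sup_{\|x\|=1,\ \|y\|\le t}\frac{\|x+y\|+\|x-y\|}{2}-1 .$$
The space is {\it uniformly smooth} if $\rho_X(t)=o(t)$ as $t\to0$. When $X^*$ is 2-uniformly convex, as in \cite{CP}, $j$ is single-valued and there is $\kappa>0$ such that
\begin{equation}\label{E:kappa}
\|x+y\|^2\le\|x\|^2+2\langle j(x),y\rangle+\kappa\|y\|^2\qquad\text{for all }x,y\in X,
\end{equation}
which gives $\rho_X(t)\le\kappa t^2/2$. We assume neither property unless we say so.

An operator $A:X\to2^X$ is {\it accretive} if $\|x-y\|\le\|x-y+\lambda(a-a')\|$ for all $a\in Ax$, $a'\in Ay$ and $\lambda>0$. By \cite[Lemma 1.1]{Kat}, it is equivalent to require, for all such $a,a'$, that $\langle x^*,a-a'\rangle\ge0$ for some $x^*\in j(x-y)$. An accretive operator is {\it m-accretive} if $I+\lambda A$ is onto for every $\lambda>0$. We write $\nn Ax\nn=\inf\{\|a\|:a\in Ax\}$. A map $B:X\to X$ is {\it $\theta$-cocoercive}, where $\theta>0$, if for all $x,y$ there is $x^*\in j(x-y)$ with $\langle x^*,Bx-By\rangle\ge\theta\|Bx-By\|^2$. Such a map is accretive and $\theta^{-1}$-Lipschitz.

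Let $A,B:X\to2^X$, and set $C=A+B$. A {\it forward-backward sequence} with steps $\lambda_k>0$ and errors $\e_k\in X$ is a sequence $(x_k)_{k\ge0}$ such that
\begin{equation}\label{E:FB}
\frac{x_{k-1}-x_k}{\lambda_k}+\e_k\in Ax_k+Bx_{k-1},\qquad k\ge1 .
\end{equation}
It is {\it exact} if all the errors vanish. If $A$ is m-accretive and $D(B)=X$, such sequences exist for any initial point, steps and errors. We put
$$\sigma_k=\sum_{i=1}^k\lambda_i,\qquad\tau_k=\sum_{i=1}^k\lambda_i^2,\qquad e_k=\sum_{i=1}^k\lambda_i\|\e_i\|,\qquad W_k=\sum_{i=1}^k\lambda_i\xi_i,$$
where the $\xi_i$ are independent exponential random variables of mean $1$. Hats denote the same quantities for a second sequence.

Our inequality has two more ingredients. The first one depends on $B$. For $\eta,\lambda\ge0$, let $q_\eta(\lambda)$ be the least real number $q\ge1$ such that
\begin{equation}\label{E:q}
\|x-y-\lambda(b-b')\|\le q\max\{\|x-y\|,\eta\}\qquad\text{whenever }b\in Bx,\ b'\in By,
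\end{equation}
with $q_\eta(\lambda)=\infty$ if there is none. Thus $q_\eta\le q_0$, and $q_0(\lambda)=1$ means that $I-\lambda B$ is nonexpansive. The second ingredient depends only on the steps. Set $D_{k,0}=\sigma_k$, $D_{0,l}=\hat\sigma_l$ and, for $k,l\ge1$,
\begin{equation}\label{E:D}
D_{k,l}=\begin{cases}\gamma D_{k-1,l-1}+(1-\gamma)D_{k,l-1}&\text{if }\hat\lambda_l\le\lambda_k,\\ \gamma D_{k-1,l-1}+(1-\gamma)D_{k-1,l}&\text{if }\lambda_k\le\hat\lambda_l,\end{cases}\qquad\text{where }\gamma=\frac{\min\{\lambda_k,\hat\lambda_l\}}{\max\{\lambda_k,\hat\lambda_l\}} .
\end{equation}

\begin{thm}\label{T:main}
Let $X$ be any Banach space, let $A$ be accretive, and let $(x_k)$, $(\hat x_l)$ satisfy \eqref{E:FB} with steps $(\lambda_k)$, $(\hat\lambda_l)$ and errors $(\e_k)$, $(\hat\e_l)$. Take $\eta\ge0$ such that the products $Q_k=\prod_{i=1}^kq_\eta(\lambda_i)$ and $\hat Q_l=\prod_{i=1}^lq_\eta(\hat\lambda_i)$ are finite. Then, for all $u\in D(C)$ and $k,l\ge0$,
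\begin{equation}\label{E:main}
\|x_k-\hat x_l\|\le Q_k\hat Q_l\Big(\eta+\|x_0-u\|+\|\hat x_0-u\|+\nn Cu\nn\,D_{k,l}+e_k+\hat e_l\Big).
\end{equation}
\end{thm}

The next two propositions make \eqref{E:main} explicit. Like the theorem, they are proved in Section \ref{S:proof}.

\begin{prop}\label{P:D}
The array $D$ has the following properties.
\begin{enumerate}
\item[(i)] If $\underline\lambda\ge0$ is a lower bound for $\lambda_1,\dots,\lambda_k,\hat\lambda_1,\dots,\hat\lambda_l$, then
$$|\sigma_k-\hat\sigma_l|\le D_{k,l}\le\sqrt{(\sigma_k-\hat\sigma_l)^2+\tau_k+\hat\tau_l-\underline\lambda\,(\sigma_k+\hat\sigma_l)} .$$
\item[(ii)] Whenever the indices are nonnegative, $|D_{k,l}-D_{k-1,l}|\le\lambda_k$, $|D_{k,l}-D_{k,l-1}|\le\hat\lambda_l$ and
$$D_{k,l}+D_{k-1,l-1}\le D_{k-1,l}+D_{k,l-1}.$$
\item[(iii)] If $\lambda_i=\hat\lambda_i$ for $i\le n$, then $(D_{n+k,n+l})_{k,l\ge0}$ is the array of $(\lambda_{n+i})_{i\ge1}$ and $(\hat\lambda_{n+i})_{i\ge1}$.
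\item[(iv)] $\big|D_{k,l}-\E|W_k-\hat\sigma_l|\big|\le\sqrt{\hat\tau_l}$.
\end{enumerate}
\end{prop}

\begin{prop}\label{P:q}
Let $B$ be accretive with $D(B)=X$, and let $\lambda,\eta>0$.
\begin{enumerate}
\item[(a)] If \eqref{E:kappa} holds, $B$ is $\theta$-cocoercive and $\lambda\le2\theta/\kappa$, then $q_0(\lambda)=1$.
\item[(b)] If $B$ is $\theta$-cocoercive, then $q_0(\lambda)\le1+\frac12(\lambda/\theta)^3$.
\item[(c)] If $B$ is $L$-Lipschitz, then $q_0(\lambda)\le1+\frac12(L\lambda)^2$.
\item[(d)] If $B$ is uniformly continuous and $\omega(t)=\sup_{\|x-y\|\le t}\|Bx-By\|$, then
$$q_\eta(\lambda)\le1+\frac{1+2\omega(\eta)}{\eta}\,\lambda\,\omega(\lambda).$$
\item[(e)] If $B$ is possibly set-valued, and $\|b-b'\|\le K+L\|x-y\|$ whenever $b\in Bx$ and $b'\in By$, then
$$q_\eta(\lambda)\le1+2\rho_X\big((L+K/\eta)\lambda\big).$$
\end{enumerate}
\end{prop}

By (a) and (i), Theorem \ref{T:main} with $\eta=0$ implies \eqref{E:CP} under the hypotheses of \cite{CP}, where the steps are at most $\theta/\kappa$. The coefficient of $\nn Cu\nn$ is strictly smaller unless $k=l=0$. In an arbitrary space, and for arbitrary steps, (b) and (c) give \eqref{E:main} with $\eta=0$ and
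$$Q_k\le\exp\Big(\frac1{2\theta^3}\sum_{i=1}^k\lambda_i^3\Big)\qquad\text{or}\qquad Q_k\le\exp\Big(\frac{L^2\tau_k}2\Big),$$
respectively. Finally, suppose that \eqref{E:kappa} holds and that $B$ is a set-valued accretive operator whose range has diameter at most $K$. Then (e) gives $Q_k\hat Q_l<3$ for $\eta=K\sqrt{\kappa(\tau_k+\hat\tau_l)}$.

We show in Section \ref{S:optimal} that the exponents in (b) and (c) cannot be raised. We also prove there that \eqref{E:main} admits no improvement within the setting of \cite{CP}, which includes $B=0$ on $\ell^p$ spaces with $2\le p<\infty$:

\begin{thm}\label{T:optimal}
Let $n\ge1$ and $M,\delta>0$. Prescribe arbitrarily the steps $\lambda_i,\hat\lambda_i$ and the values of $\|\e_i\|$, $\|\hat\e_i\|$ for $i\le n$, as well as the values of $\|x_0-u\|$ and $\|\hat x_0-u\|$. There exist a finite-dimensional $\ell^p$ space $X$ with $2\le p<\infty$, an m-accretive map $A:X\to X$, a point $u$ with $\|Au\|\le M$, and two sequences satisfying \eqref{E:FB} with $B=0$ and the prescribed data, such that
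$$\|x_k-\hat x_l\|\ge\|x_0-u\|+\|\hat x_0-u\|+MD_{k,l}+e_k+\hat e_l-\delta\qquad\text{for all }k,l\le n .$$
\end{thm}

Several of our tools come from earlier work. For $B=0$, the weights in \eqref{E:D} are those of \cite{CL} when the steps are constant, and they appear for variable steps in \cite[Lemma 1]{Beu}. We know of no earlier proof that they give the exact worst case. Our extremal example follows the strategy that Bravo and Cominetti \cite{BC} devised for Krasnosel'ski\u\i-Mann iterations: show that a recursive bound is a metric, then realize it in a supremum norm. A quadrangle inequality like the one in (ii) is central to that theory \cite{BCC}. In finite dimension, \cite[Lemma 19]{DJPB} gives the bound $\exp(L\lambda)-L\lambda$, which agrees with (c) to second order, and quadratic estimates of this kind are used for pseudocontractions in \cite{Liu}. Estimates through the smoothness of the norm, as in (e), are classical for explicit schemes \cite{NR}. For Euler's method with set-valued operators on bounded intervals, see also \cite{Lem}.

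\section{Approximation in finite horizon}\label{S:finite}

In this section and the next we assume:
\begin{itemize}
\item[(H)] $A$ and $C$ are m-accretive, $D(B)=X$, and $q_\eta(\lambda)=1+o(\lambda)$ as $\lambda\to0$, for each $\eta>0$.
\end{itemize}
In any Banach space, the sum of an m-accretive operator and a continuous accretive map defined on $X$ is m-accretive \cite{Bar}. Hence (H) holds whenever $A$ is m-accretive and $B:X\to X$ is accretive and uniformly continuous, in particular cocoercive. It also holds if $X$ is uniformly smooth, $B$ is as in Proposition \ref{P:q}(e), and $A$ and $C$ are m-accretive. An example is the proximal subgradient method in a Hilbert space, where $A=\partial f$ and $B=\partial g$, with $f$ proper, convex and lower semicontinuous, and $g$ convex and Lipschitz.

For $\eta>0$, inequality \eqref{E:q} at one value $\lambda>0$ bounds $\|b-b'\|$ by a multiple of $\max\{\|x-y\|,\eta\}$, so (H) makes $q_\eta$ finite everywhere. As a supremum of convex functions of $\lambda$, $q_\eta$ is convex. It is nondecreasing, because $q_\eta(0)=1$ is its minimum.

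By the Crandall-Liggett Theorem \cite{CL}, the formula $\cS_tz=\lim_{m\to\infty}(I+\frac tmC)^{-m}z$ defines a strongly continuous semigroup of nonexpansive maps on $\overline{D(A)}$. Its trajectories are the mild solutions of
$$-\dot u(t)\in(A+B)u(t).$$
We shall use the following immediate consequence of accretivity:
\begin{equation}\label{E:resolvent}
\nn Cz^+\nn\le\frac{\|z-z^+\|}\mu\le\nn Cz\nn\qquad\text{if }z\in D(A)\text{ and }z^+=(I+\mu C)^{-1}z .
\end{equation}

\begin{thm}\label{T:flow}
Let $(x_k)$ and $(\hat x_k)$ be forward-backward sequences with the same steps, with $\hat x_0\in D(A)$. Let $\eta$ be as in Theorem \ref{T:main}. For all $u\in D(A)$, $t\ge0$ and $0\le n\le k$,
$$\|x_k-\cS_t\hat x_n\|\le Q_kQ_n\Big(\eta+\|x_0-u\|+\|\hat x_0-u\|+\nn Cu\nn\,\E|W_k-W_n-t|+e_k+\hat e_n\Big).$$
In particular,
\begin{equation}\label{E:flow}
\|x_k-\cS_tu\|\le Q_k\Big(\eta+\|x_0-u\|+\nn Cu\nn\,\E|W_k-t|+e_k\Big).
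\end{equation}
\end{thm}

\begin{proof}
By continuity in $t$, and since $q_\eta\le q_0$, we may suppose that $t>0$ and $\eta>0$. The idea is to regard resolvent steps for $C$ as forward-backward steps for an enlargement of $B$. For $h>0$, set
$$B^hx=\bigcup_{\|x'-x\|\le h}Bx',$$
and let $q^h_\eta$ be the function that \eqref{E:q} associates with $B^h$. If $b\in B^hx$ and $b'\in B^hy$, then
$$\|x-y-\lambda(b-b')\|\le2h+q_\eta(\lambda)\max\{\|x-y\|+2h,\eta\},$$
and so $q_\eta^h\le(1+4h/\eta)q_\eta$.

Fix $s>0$. Let $\mu=t/m$, with $m$ so large that $\mu\le s$ and $\mu\nn C\hat x_n\nn\le h$. Define $z_l=\hat x_l$ for $l\le n$, and $z_{n+i}=(I+\mu C)^{-i}\hat x_n$ for $i\ge1$. For $l>n$, \eqref{E:resolvent} gives $\|z_l-z_{l-1}\|\le h$, so that $Bz_l\subset B^hz_{l-1}$. Therefore $(z_l)$ is a forward-backward sequence for the pair $(A,B^h)$, with steps $\lambda_1,\dots,\lambda_n,\mu,\mu,\dots$ and errors $\hat\e_1,\dots,\hat\e_n,0,0,\dots$. The sequence $(x_k)$ is also one, and $\nn(A+B^h)u\nn\le\nn Cu\nn$. By convexity, $q_\eta^h(\mu)\le1+\frac\mu s(q^h_\eta(s)-1)$. Theorem \ref{T:main} now yields
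$$\|x_k-z_{n+m}\|\le\Gamma\,Q_kQ_n\Big(\eta+\|x_0-u\|+\|\hat x_0-u\|+\nn Cu\nn D_{k,n+m}+e_k+\hat e_n\Big),$$
where
$$\Gamma=(1+4h/\eta)^{k+n}\exp\Big(\frac ts\big[(1+4h/\eta)q_\eta(s)-1\big]\Big).$$
By Proposition \ref{P:D}(iii) and (iv), $D_{k,n+m}$ is within $t/\sqrt m$ of $\E|W_k-W_n-t|$. Let $m\to\infty$, so that $z_{n+m}\to\cS_t\hat x_n$. Then let $h\to0$, and finally $s\to0$. By (H), $\Gamma$ tends to $1$, which proves the first inequality. The second is the case $n=0$, $\hat x_0=u$.
\end{proof}

\begin{cor}\label{C:finite}
Let $z\in\overline{D(A)}$, and let $u_m(t)$ be the $m$-th term of an exact forward-backward sequence with initial point $z$ and constant step $t/m$. Then $u_m(t)\to\cS_tz$ uniformly on bounded intervals. If $z\in D(A)$, then, for every $\eta\ge0$ with $q_\eta(t/m)<\infty$,
$$\|u_m(t)-\cS_tz\|\le q_\eta(t/m)^m\big(\eta+c_m\,t\,\nn Cz\nn\big),\qquad c_m=\frac{2m^m\exp(-m)}{m!}<\sqrt{\frac2{\pi m}} .$$
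\end{cor}

\begin{proof}
Here $mW_m/t$ has a gamma distribution with mean $m$, so
$$\E|W_m-t|=\frac{2t}{m!}\int_m^\infty(s-m)s^{m-1}\exp(-s)\,ds=c_mt .$$
The estimate follows from \eqref{E:flow} and Stirling's formula. For $z\in\overline{D(A)}$, $u\in D(A)$, $\eta>0$ and $t\le T$, we get in the same way
$$\|u_m(t)-\cS_tz\|\le\|z-u\|+q_\eta(T/m)^m\big(\eta+\|z-u\|+c_mT\nn Cu\nn\big).$$
By (H), the right-hand side tends to $2\|z-u\|+\eta$, which can be made arbitrarily small.
\end{proof}

\begin{rem}
In the setting of \cite{CP}, the constant $c_m$ replaces $1/\sqrt m$. The coefficient $\E|W_k-t|$ in \eqref{E:flow} is optimal, and hence so is $c_m$. Indeed, take $B=0$ and $Au=-u'$ on the bounded uniformly continuous functions on $[0,\infty)$. The exact sequence starting from $u$ satisfies $x_k(0)-(\cS_tu)(0)=\E u(W_k)-u(t)$, by the classical probabilistic representation of resolvent iterates \cite{Chu}. It remains to let $u$ run through smooth bounded $1$-Lipschitz approximations of $|\cdot-t|$.
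\end{rem}

\section{Approximation in infinite horizon}\label{S:infinite}

We keep assumption (H), and call $(\lambda_k)$ {\it admissible} if
$$(\lambda_k)\in\ell^2\setminus\ell^1\qquad\text{and}\qquad\sum_{k\ge1}\big(q_\eta(\lambda_k)-1\big)<\infty\quad\text{for every }\eta>0 .$$

\begin{example}\label{X:admissible}
By Proposition \ref{P:q}, a sequence in $\ell^2\setminus\ell^1$ is admissible in each of the following cases, where $B$ is accretive:
\begin{itemize}
\item $X$ is arbitrary and $B$ is Lipschitz;
\item $X$ is arbitrary, $B$ is uniformly continuous and $\sum\lambda_k\omega(\lambda_k)<\infty$;
\item $X^*$ is 2-uniformly convex and $B$ is set-valued, as in (e);
\item $X=L^p$ with $1<p<2$, $B$ is as in (e) and $(\lambda_k)\in\ell^p$, since $\rho_X(t)\le t^p/p$ in this space.
\end{itemize}
\end{example}

The next result says that the sequences are almost-orbits of the semigroup, and conversely. We state it directly in terms of sequences, since the iteration map may now be set-valued.

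\begin{thm}\label{T:almost}
Let $(\lambda_k)$ be admissible.
\begin{enumerate}
\item[(i)] If $(x_k)$ satisfies \eqref{E:FB} and $\sum\lambda_k\|\e_k\|<\infty$, then
$$\lim_{n\to\infty}\ \sup_{k\ge n}\|x_k-\cS_{\sigma_k-\sigma_n}x_n\|=0 .$$
\item[(ii)] Let $z\in\overline{D(A)}$. For each $n$, let $(x^n_k)_{k\ge n}$ satisfy \eqref{E:FB} without errors for $k>n$, with $x_n^n=\cS_{\sigma_n}z$. Then
$$\lim_{n\to\infty}\ \sup_{k\ge n}\|x_k^n-\cS_{\sigma_k}z\|=0 .$$
\end{enumerate}
\end{thm}

\begin{proof}
Fix $\eta>0$. Write $P_n=\prod_{i>n}q_\eta(\lambda_i)$ and $r_n=(\sum_{i>n}\lambda_i^2)^{1/2}$, so that $P_n\to1$ and $r_n\to0$. The variable $W_k-W_n$ has mean $\sigma_k-\sigma_n$ and variance $\tau_k-\tau_n$. Hence $\E|W_k-W_n-(\sigma_k-\sigma_n)|\le r_n$.

(i) Let $1\le m\le n\le k$. Apply Theorem \ref{T:flow} with both sequences equal to $(x_{m+i})_{i\ge0}$, and with $u=x_m\in D(A)$. This gives
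$$\|x_k-\cS_{\sigma_k-\sigma_n}x_n\|\le P_m^2\Big(\eta+\nn Cx_m\nn\,r_n+2\sum_{i>m}\lambda_i\|\e_i\|\Big).$$
Take the supremum over $k$. Then let $n\to\infty$, $m\to\infty$ and $\eta\to0$, in this order.

(ii) Choose $z'\in D(A)$ with $\|z-z'\|<\eta$. Given $n\ge1$, the point $u_n=(I+\frac{\sigma_n}mC)^{-m}z'$ satisfies $\|u_n-\cS_{\sigma_n}z\|\le\eta$ for $m$ large, and $\nn Cu_n\nn\le\nn Cz'\nn$ by \eqref{E:resolvent}. From \eqref{E:flow} we obtain
$$\|x_k^n-\cS_{\sigma_k}z\|\le\eta+\|x^n_k-\cS_{\sigma_k-\sigma_n}u_n\|\le\eta+P_n\big(2\eta+\nn Cz'\nn\,r_n\big).$$
The last expression does not depend on $k$ and tends to $3\eta$. Since $\eta$ is arbitrary, (ii) follows.
\end{proof}

The proof of (i) needs no bound on $\nn Cx_m\nn$ as $m\to\infty$, because this quantity is multiplied by $r_n$ rather than $r_m$. This comes from Proposition \ref{P:D}(iii), a property that the square root in \eqref{E:CP} lacks.

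\begin{thm}\label{T:equiv}
For any admissible sequence $(\lambda_k)$, these three properties are equivalent:
\begin{enumerate}
\item[(i)] $\cS_tz$ converges strongly (weakly) as $t\to\infty$, for each $z\in\overline{D(A)}$.
\item[(ii)] Every sequence satisfying \eqref{E:FB} with $\sum\lambda_k\|\e_k\|<\infty$ converges strongly (weakly).
\item[(iii)] For each $n\ge0$ and $x\in X$, some sequence $(x_k)_{k\ge n}$ with $x_n=x$, satisfying \eqref{E:FB} without errors for $k>n$, converges strongly (weakly).
\end{enumerate}
When they hold, each limit in {\rm(ii)} lies in the norm closure of the set of limits in {\rm(i)}.
\end{thm}

\begin{proof}
We use the standard almost-orbit argument \cite{Pas,MK,AP}. Suppose that, for each $n$, a sequence $(y^n_k)_{k\ge n}$ converges strongly (weakly) to $y^n$, and that $\delta_n=\sup_{k\ge n}\|y_k-y^n_k\|\to0$. Weak lower semicontinuity of the norm gives $\|y^n-y^m\|\le\delta_n+\delta_m$, so $(y^n)$ has a norm limit $y$. Writing $y_k-y=(y_k-y_k^n)+(y_k^n-y^n)+(y^n-y)$, we see that $y_k\to y$ strongly (weakly).

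Together with Theorem \ref{T:almost}(i), this shows that (i) implies (ii) and the last assertion.

Assume (ii), and take any exact sequence $(x_k)_{k\ge n}$ starting from $x$. Redefine $x_0,\dots,x_n$ to be $x_{n+1}$. The new sequence satisfies \eqref{E:FB} with $\e_1,\dots,\e_{n+1}\in Cx_{n+1}$ and no further errors. It therefore converges, which proves (iii).

Assume (iii). By Theorem \ref{T:almost}(ii) and the argument above, $\cS_{\sigma_k}z$ converges strongly (weakly). For $\sigma_k\le t\le\sigma_{k+1}$ we have $\|\cS_tz-\cS_{\sigma_k}z\|\le\|\cS_{t-\sigma_k}z-z\|$, which tends to $0$. Since $\sigma_k\to\infty$, (i) follows.
\end{proof}

In (iii) the iteration may start at any index, as the almost-orbit argument requires. The corresponding statement in \cite{CP} mentions only the index $0$, and we do not claim that variant.

\subsection*{Strong convergence without cocoercivity}

Any convergence theorem for the semigroup now yields one for the iterations. We give one instance. Let $X$ be uniformly convex and uniformly smooth, suppose that $\Sigma=C^{-1}0$ is nonempty, and let $P_\Sigma$ be the nearest point projection onto this closed convex set. The operator $C$ satisfies the {\it convergence condition} if $\liminf\|z_n-P_\Sigma z_n\|=0$ for all bounded sequences $(z_n)$, $(y_n)$ such that $y_n\in Cz_n$ and $\langle j(z_n-P_\Sigma z_n),y_n\rangle\to0$.

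\begin{cor}
In this setting, suppose that $C$ satisfies the convergence condition, that $(\lambda_k)$ is admissible and that $\sum\lambda_k\|\e_k\|<\infty$. Then every sequence satisfying \eqref{E:FB} converges strongly to a point of $\Sigma$.
\end{cor}

\begin{proof}
Under these hypotheses on $X$ and $C$, every trajectory of $(\cS_t)$ converges strongly to a point of $\Sigma$, by \cite[Theorem 1]{NR}. Apply Theorem \ref{T:equiv}.
\end{proof}

By Example \ref{X:admissible}, this covers Lipschitz and set-valued forward operators on all $L^p$ spaces with $1<p<\infty$. Purely implicit and purely explicit schemes were already studied in \cite{NR}.

\section{Proof of the fundamental inequality}\label{S:proof}

We compare one step of each sequence. The forward operator enters only through the longer of the two steps.

\begin{lem}\label{L:step}
In the setting of Theorem \ref{T:main}, let $k,l\ge1$ satisfy $\hat\lambda_l\le\lambda_k$, and put $\gamma=\hat\lambda_l/\lambda_k$. Then
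$$\|x_k-\hat x_l\|\le(1-\gamma)\|x_k-\hat x_{l-1}\|+\gamma\,q_\eta(\lambda_k)\max\{\|x_{k-1}-\hat x_{l-1}\|,\eta\}+\hat\lambda_l\big(\|\e_k\|+\|\hat\e_l\|\big).$$
\end{lem}

\begin{proof}
Let $a\in Ax_k$, $b\in Bx_{k-1}$, $\hat a\in A\hat x_l$ and $\hat b\in B\hat x_{l-1}$ realize the inclusions \eqref{E:FB}. Since $\hat\lambda_l=\gamma\lambda_k$,
\begin{align*}
x_k+\hat\lambda_la&=(1-\gamma)x_k+\gamma(x_{k-1}-\lambda_kb)+\hat\lambda_l\e_k,\\
\hat x_l+\hat\lambda_l\hat a&=(1-\gamma)\hat x_{l-1}+\gamma(\hat x_{l-1}-\lambda_k\hat b)+\hat\lambda_l\hat\e_l .
\end{align*}
By accretivity, $\|x_k-\hat x_l\|$ is at most the distance between the left-hand sides. We bound the distance between the right-hand sides by the triangle inequality and \eqref{E:q}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}]
Let $R_{k,l}$ be the expression in parentheses in \eqref{E:main}. Take $a,b$ as in the lemma, and any $a'\in Au$, $b'\in Bu$. Then
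$$\|x_k-u\|\le\|x_k-u+\lambda_k(a-a')\|=\|x_{k-1}-u-\lambda_k(b-b')-\lambda_k(a'+b')+\lambda_k\e_k\| .$$
Using \eqref{E:q} and taking the infimum over $a',b'$, we get
$$\|x_k-u\|\le q_\eta(\lambda_k)\max\{\|x_{k-1}-u\|,\eta\}+\lambda_k\nn Cu\nn+\lambda_k\|\e_k\| .$$
By induction, $\|x_k-u\|\le Q_k(\eta+\|x_0-u\|+\sigma_k\nn Cu\nn+e_k)$. This gives \eqref{E:main} for $l=0$, and the case $k=0$ is symmetric.

We continue by induction on $k+l$. Let $k,l\ge1$, and assume by symmetry that $\hat\lambda_l\le\lambda_k$. From \eqref{E:D} and $\gamma\lambda_k=\hat\lambda_l$ we have
$$(1-\gamma)R_{k,l-1}+\gamma R_{k-1,l-1}+\hat\lambda_l\big(\|\e_k\|+\|\hat\e_l\|\big)=R_{k,l} .$$
Since $Q_{k-1}\hat Q_{l-1}R_{k-1,l-1}\ge\eta$ and $q_\eta(\lambda_k)Q_{k-1}=Q_k$, Lemma \ref{L:step} and the induction hypothesis give
$$\|x_k-\hat x_l\|\le Q_k\hat Q_{l-1}\big[(1-\gamma)R_{k,l-1}+\gamma R_{k-1,l-1}\big]+\hat\lambda_l\big(\|\e_k\|+\|\hat\e_l\|\big)\le Q_k\hat Q_lR_{k,l},$$
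as required.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:D}]
All inductions are on $k+l$. In (i) and (iv) we write the inductive step only for $\hat\lambda_l\le\lambda_k$, the other case being symmetric.

(i) Put $s_{k,l}=\sigma_k-\hat\sigma_l$. Consider a variable equal to $s_{k-1,l-1}$ with probability $\gamma$, and to $s_{k,l-1}$ otherwise. It has mean $s_{k,l}$ and variance $\hat\lambda_l(\lambda_k-\hat\lambda_l)$. Since $D=|s|$ when $kl=0$, the value of the mean gives $|s_{k,l}|\le D_{k,l}$ by induction. The expression under the square root is
$$G_{k,l}=s_{k,l}^2+\sum_{i\le k}\lambda_i(\lambda_i-\underline\lambda)+\sum_{i\le l}\hat\lambda_i(\hat\lambda_i-\underline\lambda).$$
We have $D^2\le G$ when $kl=0$. By convexity, induction and the value of the variance,
$$D_{k,l}^2\le\gamma G_{k-1,l-1}+(1-\gamma)G_{k,l-1}=G_{k,l}-2\hat\lambda_l(\hat\lambda_l-\underline\lambda)\le G_{k,l}.$$

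(ii) Define
$$h_{k,l}=\frac{D_{k,l}-D_{k-1,l}}{\lambda_k},\qquad g_{k,l}=\frac{D_{k,l-1}-D_{k,l}}{\hat\lambda_l},$$
so that $h_{k,0}=1$ and $g_{0,l}=-1$. For $k,l\ge1$, abbreviate $h=h_{k,l-1}$ and $g=g_{k-1,l}$. Recursion \eqref{E:D} gives
\begin{equation}\label{E:slopes}
(h_{k,l},g_{k,l})=\begin{cases}\big((1-\gamma)h+\gamma g,\ h\big)&\text{if }\hat\lambda_l\le\lambda_k,\\ \big(g,\ (1-\gamma)g+\gamma h\big)&\text{if }\lambda_k\le\hat\lambda_l.\end{cases}
\end{equation}
Hence all these numbers lie in $[-1,1]$, which proves the first two inequalities. We claim that
\begin{equation}\label{E:order}
g_{k-1,l}\le h_{k,l}\le g_{k,l}\le h_{k,l-1}\qquad(k,l\ge1).
\end{equation}
By \eqref{E:slopes}, it suffices to check that $g\le h$. This is clear if $k=1$ or $l=1$. Otherwise, \eqref{E:order} at $(k-1,l)$, $(k-1,l-1)$ and $(k,l-1)$ gives, in turn,
$$g_{k-1,l}\le h_{k-1,l-1}\le g_{k-1,l-1}\le h_{k,l-1}.$$
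This proves the claim. The third inequality in (ii) is $h_{k,l}\le h_{k,l-1}$.

(iii) The recursion gives $D_{n,n}=D_{n-1,n-1}=\dots=0$. Then $D_{n+k,n}\le\sigma_{n+k}-\sigma_n$ by (ii), and equality holds by (i). Likewise, $D_{n,n+l}=\hat\sigma_{n+l}-\hat\sigma_n$. The two arrays thus have the same boundary values and obey the same recursion.

(iv) We construct random variables $Y,\hat Y$, distributed as $W_k,\hat W_l$, with $\E|Y-\hat Y|=D_{k,l}$. This is trivial when $kl=0$. Otherwise, take the pair constructed for $(k-1,l-1)$ with probability $\gamma$, and the pair for $(k,l-1)$ with probability $1-\gamma$. Add to both components the same independent exponential variable of mean $\hat\lambda_l$. The expected distance is $D_{k,l}$, and the second component is distributed as $\hat W_l$. The first is distributed as $W_k$, by the identity between Laplace transforms
$$\frac1{1+\hat\lambda_ls}\Big(\gamma+\frac{1-\gamma}{1+\lambda_ks}\Big)=\frac1{1+\lambda_ks} .$$
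Finally, $\big|\E|Y-\hat Y|-\E|Y-\hat\sigma_l|\big|\le\E|\hat Y-\hat\sigma_l|\le\sqrt{\hat\tau_l}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:q}]
Given $b\in Bx$ and $b'\in By$, write
$$d=x-y,\qquad w=b-b',\qquad m=\max\{\|d\|,\eta\},\qquad\phi(s)=\|d-sw\| .$$
Part (a) is well known: \eqref{E:kappa} gives $\phi(\lambda)^2\le\|d\|^2-\lambda(2\theta-\kappa\lambda)\|w\|^2$.

For (b), (c) and (d), we use the accretivity of $B$ at the points $x-sw$ and $y$. Put $w_s=B(x-sw)-By$, and note that $\|w-w_s\|\le\omega(s\|w\|)$. Let $s>0$ be a point where the Lipschitz function $\phi$ is differentiable. If $\phi(s)=0$, then $\phi'(s)=0$. Otherwise, take any $x^*\in j(d-sw)$. The affine function $s'\mapsto\langle x^*,d-s'w\rangle/\phi(s)$ lies below $\phi$ and touches it at $s$. Therefore
\begin{equation}\label{E:phi}
\phi'(s)=-\frac{\langle x^*,w\rangle}{\phi(s)}\le\omega(s\|w\|)-\frac{\langle x^*,w_s\rangle}{\phi(s)} .
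\end{equation}
By accretivity, we can choose $x^*$ with $\langle x^*,w_s\rangle\ge0$. Integrating, we obtain
\begin{equation}\label{E:defect}
\phi(\lambda)\le\|d\|+\int_0^\lambda\omega(s\|w\|)\,ds .
\end{equation}

(c) Insert $\omega(t)\le Lt$ and $\|w\|\le L\|d\|$ in \eqref{E:defect}.

(b) Replacing $B$ by $\theta B$ and $\lambda$ by $\lambda/\theta$, we may take $\theta=1$. For $\lambda\ge1$ the result follows from (c). Let $s\le\lambda<1$ and $d\ne0$. Then $\|w_s\|\ge(1-s)\|w\|$ and, using (c), $0<\phi(s)\le\frac32\|d\|$. Choosing in \eqref{E:phi} the functional given by cocoercivity, we get
$$\phi'(s)\le s\|w\|-\frac{2(1-s)^2\|w\|^2}{3\|d\|} .$$
Put $r=\|w\|/\|d\|$. Since $\int_0^\lambda(1-s)^2ds\ge\lambda/3$,
$$\frac{\phi(\lambda)}{\|d\|}\le1+\frac{\lambda^2}2r-\frac{2\lambda}9r^2\le1+\frac9{32}\lambda^3 .$$

(d) The function $\omega$ is finite, nondecreasing and subadditive, so $\omega(ct)\le(1+c)\omega(t)$ for $c\ge0$. In particular, $\|w\|\le\omega(m)\le2m\,\omega(\eta)/\eta$. The integral in \eqref{E:defect} is thus at most
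$$\lambda\omega(\lambda)(1+\|w\|)\le\lambda\omega(\lambda)\,\frac{1+2\omega(\eta)}\eta\,m .$$

(e) Put $t=(L+K/\eta)\lambda$, so that $\|\lambda w\|\le tm$. Since $\rho_X(t)\ge t-1$, we have $\|\lambda w\|\le(1+2\rho_X(t))m$, which settles the case $d=0$. If $d\neq0$, let $d'=md/\|d\|$. Accretivity gives $\|d'+\lambda w\|\ge m$, and so
$$\|d'-\lambda w\|\le2m(1+\rho_X(t))-\|d'+\lambda w\|\le(1+2\rho_X(t))m .$$
The same bound holds for $d-\lambda w$, which is a convex combination of $d'-\lambda w$ and $-\lambda w$.
\end{proof}

\section{Optimality of the fundamental inequality}\label{S:optimal}

\begin{proof}[Proof of Theorem \ref{T:optimal}]
By scaling, we may take $M=1$. Let $r$ and $\hat r$ be the prescribed values of $\|x_0-u\|$ and $\|\hat x_0-u\|$.

\smallskip\noindent{\it Step 1: a pseudometric.} Let $V$ consist of two branches of symbols, $v_0,\dots,v_n$ and $\hat v_0,\dots,\hat v_n$, with a common root $v_0=\hat v_0$. Define a symmetric function $d$ on $V\times V$ by
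$$d(v_k,v_{k'})=|\sigma_k-\sigma_{k'}|,\qquad d(\hat v_l,\hat v_{l'})=|\hat\sigma_l-\hat\sigma_{l'}|,\qquad d(v_k,\hat v_l)=D_{k,l} .$$
Parts (ii) and (i) of Proposition \ref{P:D} give
$$|D_{k,l}-D_{k',l}|\le|\sigma_k-\sigma_{k'}|\le D_{k,l}+D_{k',l},$$
and similarly with the branches exchanged. Among any three points, two lie on the same branch, so $d$ satisfies the triangle inequality.

\smallskip\noindent{\it Step 2: coordinates.} For $f:V\to\R$ and $k,l\ge1$, set
$$f'(v_k)=\frac{f(v_k)-f(v_{k-1})}{\lambda_k},\qquad f'(\hat v_l)=\frac{f(\hat v_l)-f(\hat v_{l-1})}{\hat\lambda_l},\qquad f'(v_0)=f'(v_1).$$
We claim that, for all $v,w\in V$, there is a $1$-Lipschitz function $f$ such that
\begin{equation}\label{E:norming}
f(v)-f(w)=d(v,w)\qquad\text{and}\qquad f'(v)=f'(w).
\end{equation}
If $v$ and $w$ lie on the same branch, one of the functions $\pm d(\cdot,v_0)$ works. Otherwise, changing the sign of $f$ or exchanging the branches if necessary, we may suppose that $v=v_k$ and $w=\hat v_l$, with $k,l\ge1$ and $\hat\lambda_l\le\lambda_k$. Take
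$$f=\min\big\{d(\cdot,\hat v_{l-1}),\ c+d(\cdot,\hat v_l)\big\},\qquad c=D_{k,l-1}-D_{k,l} .$$
By Proposition \ref{P:D}(ii), $|c|\le\hat\lambda_l$ and $D_{k-1,l-1}\le c+D_{k-1,l}$. Hence
$$f(\hat v_{l-1})=0,\qquad f(\hat v_l)=c,\qquad f(v_{k-1})=D_{k-1,l-1},\qquad f(v_k)=D_{k,l-1} .$$
Thus $f(v_k)-f(\hat v_l)=D_{k,l}$, and $f'(v_k)=h_{k,l-1}=g_{k,l}=f'(\hat v_l)$ by \eqref{E:slopes}. This proves the claim. Choose one such function for each ordered pair, and add a constant to it so that $f(v_0)=0$. Call $F$ the resulting finite family.

\smallskip\noindent{\it Step 3: the operator.} We work in $\R^F$ with the supremum norm. Write $\one=(1,\dots,1)$, and let $\max(y)$ be the largest coordinate of $y$. Fix $s>0$ with $4ns<\delta$, and set
$$z_v=(f(v))_{f\in F},\qquad a_v=(-f'(v))_{f\in F},\qquad y_v=z_v+sa_v .$$
Then $\|a_v\|_\infty\le1$ and, by \eqref{E:norming},
\begin{equation}\label{E:top}
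\max(y_v-y_w)\ge d(v,w)\qquad\text{for all }v,w\in V.
\end{equation}
Define $N:\R^F\to\R^F$ by a formula of McShane type:
$$N(y)_f=\min_{w\in V}\big\{f(w)+\max(y-y_w)\big\}.$$
This map is nonexpansive, and $N(y+t\one)=N(y)+t\one$ for $t\in\R$. At $y=y_v$, every term in the minimum is at least $f(w)+d(v,w)\ge f(v)$, and the term $w=v$ equals $f(v)$. So $N(y_v)=z_v$. As $N$ is nonexpansive and everywhere defined, $A=(I-N)/s$ is m-accretive. It satisfies
$$A(y_v+t\one)=a_v\qquad(v\in V,\ t\in\R).$$

\smallskip\noindent{\it Step 4: the sequences.} Put $u=y_{v_0}$, $x_0=u+r\one$ and $\hat x_0=u-\hat r\one$. Let $\e_i$ and $-\hat\e_i$ be the nonnegative multiples of $\one$ with the prescribed norms. Let $(x_k)$ and $(\hat x_l)$ be given by \eqref{E:FB} with $B=0$. Since $z_{v_k}+\lambda_ka_{v_k}=z_{v_{k-1}}$, the points $\tilde x_k=y_{v_k}+(r+e_k)\one$ satisfy $\tilde x_0=x_0$ and
$$\tilde x_k+\lambda_kA\tilde x_k=\tilde x_{k-1}+\lambda_k\e_k+s(a_{v_k}-a_{v_{k-1}}).$$
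The resolvents are nonexpansive, so $\|x_k-\tilde x_k\|_\infty\le2ks$. In the same way, $\hat x_l$ lies within $2ls$ of $y_{\hat v_l}-(\hat r+\hat e_l)\one$. By \eqref{E:top},
\begin{equation}\label{E:lower}
\|x_k-\hat x_l\|_\infty>r+\hat r+D_{k,l}+e_k+\hat e_l-\delta\qquad(k,l\le n).
\end{equation}

\smallskip\noindent{\it Step 5: finite $p$.} Let $\|y\|_p=(|F|^{-1}\sum_f|y_f|^p)^{1/p}$ and $\beta_p=|F|^{-1/p}$, so that $\beta_p\|y\|_\infty\le\|y\|_p\le\|y\|_\infty$. The map $\beta_pN$ is nonexpansive for both norms, so $A_p=(I-\beta_pN)/s$ is m-accretive for both. Since $N(u)=z_{v_0}=0$, we have $A_pu=a_{v_0}$ and $\|A_pu\|_p\le1$. Since $\|\one\|_p=1$, the initial distances and the errors keep their prescribed norms. As $p\to\infty$, $A_p\to A$ pointwise. The resolvents converge too, because
$$\|(I+\lambda A_p)^{-1}y-(I+\lambda A)^{-1}y\|_\infty\le\lambda\|(A_p-A)(I+\lambda A)^{-1}y\|_\infty .$$
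They are nonexpansive, so the sequences generated by $A_p$ converge term by term to those generated by $A$. Hence the finitely many strict inequalities \eqref{E:lower} hold for $A_p$ and $\|\cdot\|_p$ when $p$ is large.
\end{proof}

We turn to the factor $Q_k\hat Q_l$. If $B$ is $L$ times the rotation by $\pi/2$ in the Euclidean plane, then $q_0(\lambda)=\sqrt{1+L^2\lambda^2}$. So the exponent and the constant in Proposition \ref{P:q}(c) are both optimal. With $A=0$, $u=\hat x_0=0$, $\eta=0$, $l=0$ and no errors, \eqref{E:main} is then an equality for every $k$. The next example shows that cocoercivity does not make the factor superfluous.

\begin{example}\label{X:counter}
Write the points of $X=\R\times\R^2$ as $x=(\alpha,y)$, let $|y|$ be the Euclidean norm, and define
$$\|x\|^2=(|\alpha|+|y|)^2+P(y),\qquad P(y)=3y_1^2+2y_1y_2+2y_2^2 .$$
This is a norm, because $P$ is positive definite. Let $Bx=(0,Gy)$, where $Gy=(-y_2,y_1+y_2)$. We have $y\cdot Gy=y_2^2\ge0$ and $\nabla P(y)\cdot Gy=2|y|^2$. For fixed $x$, it follows that
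$$\|x-sBx\|^2\le\|x\|^2-2s|y|^2+O(s^2)\qquad\text{as }s\downarrow0 .$$
On the other hand, $\|x-sBx\|^2\ge\|x\|^2-2s\langle x^*,Bx\rangle$ for every $x^*\in j(x)$. Hence $\langle x^*,Bx\rangle\ge|y|^2$. Since
$$\|Bx\|^2=3y_1^2+4y_1y_2+5y_2^2\le7|y|^2,$$
the linear map $B$ is $\frac17$-cocoercive, whichever element of $j(x)$ is used.

Now let $0<\lambda\le1$, $r=\lambda/5$ and $x_0=(1,(r,0))$. Then $x_1=x_0-\lambda Bx_0=(1,(r,-\lambda r))$. Using $\sqrt{1+\lambda^2}-1\ge2\lambda^2/5$, we find
$$\|x_1\|^2-\|x_0\|^2=2r\big(\sqrt{1+\lambda^2}-1\big)-2\lambda r^2+3\lambda^2r^2\ge\frac{2\lambda^3}{25} .$$
As $\|x_0\|^2\le2$, we get $q_0(\lambda)^2\ge1+\lambda^3/25$, so the exponent $3$ in Proposition \ref{P:q}(b) is optimal. Moreover, for $A=0$, $u=\hat x_0=0$ and $(k,l)=(1,0)$, inequality \eqref{E:CP} would read $\|x_1\|\le\|x_0\|$. It therefore fails on this space for every step in $(0,1]$.
\end{example}

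Two questions remain open. For cocoercive $B$, we do not know whether $Q_k\hat Q_l$ can be replaced by an absolute constant when the steps are small but their cubes are not summable. Nor do we know whether the step size conditions in the second and fourth cases of Example \ref{X:admissible} can be relaxed.

\end{document}
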